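# Finite size corrections in the Ising $p$-spin glass and complex replica numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the leading finite size corrections to the overlaps of the Ising $p$-spin glass with Gaussian couplings and no external field. The result holds for every $p\ge3$ and every fixed temperature strictly between the static transition and the Gardner transition. The probability that a set of replicas splits in a given way among the states equals its Poisson–Dirichlet limit plus explicit terms of order $(\log N)/N$ and $1/N$, with an error $O(N^{-3/2+\varepsilon})$. These terms correspond to replica blocks whose size fluctuates with a negative variance, as Derrida and Mottishaw found for the random energy model. In particular the Ghirlanda–Guerra identities fail at order $1/N$, with a definite sign. The proof constructs the weight of a block containing a complex number of replicas and shows that, near the saddle point, it is given by the one loop replica formula. It also gives the mean logarithm of the partition function up to and including its constant term.

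## 1 Introduction

When replica symmetry is broken, the sizes of the blocks in Parisi's matrix are variational parameters, and the replica method does not say how to integrate over them. Nieuwenhuizen, and Ferrero, Parisi and Ranieri [3], pointed out that their fluctuations cannot be ignored. Campellone, Parisi and Virasoro [4] proposed a contour integral over the block size and conjectured a formula for the free energy. They asked whether it is correct for the $p$-spin model.

For the random energy model (REM), Derrida and Mottishaw [1] found the $1/N$ corrections to the overlaps exactly. They showed that the corrections are those of blocks whose size has a negative variance, and explained the sign by a saddle point in a complex replica number. They later treated other random energy models [2]. Their calculation relies on the independence of the energies, and they asked whether it extends to other models with one step of symmetry breaking.

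The basic example is the Ising $p$-spin glass [5]. Its limiting free energy is known [7], and Zhou [6] has determined its phase diagram. Poisson–Dirichlet weights were obtained at leading order by Talagrand [8] for large $p$, with the help of a perturbation of the Hamiltonian. For the spherical model, Subag and Zeitouni, and Subag [10], described the extremal process, and the states and free energy fluctuations at very low temperature. For the Sherrington–Kirkpatrick model there are quantitative bounds on the free energy [11]. We know of no published proof of a finite size correction to the overlaps in the broken phase of a $p$-spin model.

Here we obtain these corrections for every $p\ge3$, throughout the interior of the one step phase. Nothing is perturbative: the states have extensive entropy and their energies are correlated.

Section 2 states the results. Section 3 describes the geometry of the states. Section 4 defines a block of $\mu$ replicas and shows that its replicas stay in a single state. Section 5 computes the weight of the block for complex $\mu$. Section 6 shows that the states behave as the levels of a Poisson REM and completes the proofs. The appendices contain a bound on the overlap and a two replica estimate, including the argument needed when $p$ is odd.

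## 2 The $p$-spin model and its overlaps

### 2.1 The one step phase

Let $H$ be the centred Gaussian function on $\{-1,1\}^N$ with
$$\mathbb E H(\sigma)H(\sigma')=N\xi(R(\sigma,\sigma')),\qquad \xi(x)=\beta^2x^p,\qquad R(\sigma,\sigma')=\frac{\sigma\cdot\sigma'}N .$$
Put $w=e^H$, $Z=\sum_\sigma w(\sigma)$, $G=w/Z$ and $R_{ab}=R(\sigma^a,\sigma^b)$. Let $\omega=1$ for odd $p$ and $\omega=2$ for even $p$.

By a *covariance* we mean a polynomial $\eta$ with non-negative coefficients and $\eta(0)=0$. Let $\theta_\eta(x)=x\eta'(x)-\eta(x)$, let $(Y_y)_{y\ge0}$ be a standard Brownian motion, and put
$$\varphi_\eta(\mu,x)=\log\mathbb E(2\cosh Y_{\eta'(x)})^\mu+\frac\mu2\big(\eta(1)-\eta'(x)\big)+\frac{\mu(1-\mu)}2\theta_\eta(x),$$
$$b_j(\mu,y)=\frac{\mathbb E[\cosh^\mu Y_y\tanh^jY_y]}{\mathbb E\cosh^\mu Y_y}.$$

Zhou [6] proved that there are $\beta_c<\beta_G$ such that the Parisi measure has the form $m\delta_0+(1-m)\delta_q$, with $0<m,q<1$, exactly when $\beta_c<\beta\le\beta_G$. **From now on $p\ge3$ and $\beta\in(\beta_c,\beta_G)$ are fixed.**

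Put $\tau=\xi'(q)$, and let $\mathbb E'$ be the normalised average with weight $\cosh^mY_\tau$. For $y\le\tau$ let $\gamma(y)=\mathbb E'\big[\mathbb E'[\tanh Y_\tau\mid Y_y]^2\big]$. For $y\ge\tau$ let $\gamma(y)$ be the normalised average of $\tanh^2Y_y$ with weight $\cosh^{m-1}Y_\tau\cosh Y_y$. Define
$$J_\eta(x)=\int_\tau^{\eta'(x)}\gamma(y)\,dy-\theta_\eta(x)+\theta_\eta(q).$$
We use the following facts from [6] (part II: (2.10), (2.11), (3.22) and Propositions 3.2 and 3.3):
$$b_2(m,\tau)=q,\qquad J_\xi(0)=0,\qquad J_\xi<0\ \text{ on }(0,1]\setminus\{q\},\qquad \xi''(q)\,\mathbb E'\cosh^{-4}Y_\tau<1. \tag{1}$$
The Parisi formula [7] then reads
$$f:=\lim\frac1N\mathbb E\log Z=\frac{\varphi_\xi(m,q)}m=\partial_\mu\varphi_\xi(m,q). \tag{2}$$

We say that two configurations are *in the same state* if $R\ge q/2$ for odd $p$, or $|R|\ge q/2$ for even $p$. Let $\mathbf k=(k_1,\dots,k_r)$ be positive integers with sum $n$, and split $n$ replicas into consecutive groups of these sizes. As in [1], $P_{\mathbf k}$ is the $G^{\otimes n}$-probability that two replicas are in the same state exactly when they are in the same group. We call this event the *pattern* $\mathbf k$.

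### 2.2 Blocks of non-integer size

The de Almeida–Thouless eigenvalues [17] for $\mu$ replicas are
$$c_R=1-2b_2+b_4,\qquad c_A=c_R-(2-\mu)(b_2-b_4),$$
$$c_L=c_R-(1-\mu)\Big[2(b_2-b_4)+\frac\mu2(b_4-b_2^2)\Big].$$
Their multiplicities are $d_R=\mu(\mu-3)/2$, $d_A=\mu-1$ and $d_L=1$. For $0<\mu<1$ we have $c_A,c_L\le c_R$.

Suppose that $\eta'(q)=\tau$ and $\eta''(q)\le\xi''(q)$. By (1), the three numbers $1-\eta''(q)c_i$ are positive at $\mu=m$. Also $\partial_yb_2=c_L$. So near such a pair $(\eta,m)$, the equation $x=b_2(\mu,\eta'(x))$ has an analytic solution $q_\eta(\mu)$ close to $q$.

With $q_\mu=q_\xi(\mu)$, and the $c_i$ evaluated at $(\mu,\xi'(q_\mu))$, define
$$\phi(\mu)=\varphi_\xi(\mu,q_\mu),\qquad B(\mu)=\prod_{i\in\{L,A,R\}}\big(1-\xi''(q_\mu)c_i\big)^{-d_i/2},$$
$$\mathcal B(\mu)=-\Gamma(-\mu)\,\omega^{\mu-1}B(\mu),\qquad v=\phi''(m).$$
By (2), $\phi(m)=mf$ and $\phi'(m)=f$. We will see that $v>0$. Finally put
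$$a_N=Nf+\frac1m\log\frac{\mathcal B(m)}{\sqrt{2\pi Nv}},\qquad \pi_k(\mu)=\mu(1-\mu)(2-\mu)\cdots(k-1-\mu),$$
with $\pi_1(\mu)=\mu$.

### 2.3 The finite size corrections

We write $O^*(x)$ for a quantity which is $O(N^\varepsilon x)$ for every $\varepsilon>0$.

**Theorem 1.** *Let $p\ge3$ and $\beta_c<\beta<\beta_G$. Then $v>0$, and for every fixed $\mathbf k$,*
$$\mathbb EP_{\mathbf k}=\frac{\Gamma(r)\prod_i\pi_{k_i}}{m\,\Gamma(n)}\left[1-\frac{\Theta_r}{Nv}\Big(\sum_i\frac{\pi_{k_i}'}{\pi_{k_i}}-\frac1m\Big)-\frac1{2Nv}\sum_i\frac{\pi_{k_i}''}{\pi_{k_i}}\right]+O^*(N^{-3/2}). \tag{3}$$
*Here the $\pi_k$ and their derivatives are taken at $m$, and*
$$\Theta_r=\frac1m\log\frac{\sqrt{2\pi Nv}}{\mathcal B(m)}+\frac{\Gamma'(r)}{m\Gamma(r)}+\frac{\mathcal B'(m)}{\mathcal B(m)}-\frac{\phi'''(m)}{2v}.$$

**Theorem 2.** *Under the same assumptions, $\mathbb E\exp(-sZe^{-a_N})\to e^{-s^m}$ for $s\ge0$. Moreover*
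$$\mathbb E\log Z=a_N+\Big(1-\frac1m\Big)\Gamma'(1)+O^*(N^{-1}),$$
*and $\mathbb EZ^\alpha\sim e^{\alpha a_N}\,\Gamma(1-\alpha/m)/\Gamma(1-\alpha)$ for $0<\alpha<m$.*

### 2.4 Some remarks on the results

*Remark 1:* For a single group, put $g_k(\mu)=\Gamma(k-\mu)/(\Gamma(k)\Gamma(1-\mu))$. Then (3) becomes
$$\mathbb EP_k=g_k(m)-\frac{\Theta_1+1/m}{Nv}\,g_k'(m)-\frac1{2Nv}\,g_k''(m)+O^*(N^{-3/2}).$$
To this order, this is the average of $g_k(\mu)$ over a block size $\mu$ with variance $-1/(Nv)$. Substituting the REM values $\phi=\log2+\beta^2\mu^2/2$ and $\mathcal B=-\Gamma(-\mu)$ gives exactly the coefficients $\Delta_1$ and $\Delta_2$ of [1].

*Remark 2:* The variance can be read off from three replicas:
$$N\big(2\,\mathbb EP_3-\mathbb EP_2-(\mathbb EP_2)^2\big)\longrightarrow-\frac1{\phi''(m)}<0 .$$
The combination in brackets is the one which the Ghirlanda–Guerra identities [9] set to zero.

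*Remark 3:* The formula for $\mathbb E\log Z$ is the prediction of [4], with the one loop factor of a block identified as $\omega^{m-1}B(m)$. The formula for the moments is the analogue of the saddle point formula in section 5 of [1].

## 3 The geometry of the states

In this section we show that, on an exponential scale, the overlap takes only the expected values. The letters $H,w,Z,G$ are also used when $\xi$ is replaced by another covariance $\eta$. The letters $c,C$ denote positive constants, and $N$ is large.

### 3.1 A path to independent spins

Let $\xi_j(x)=\tau x^j/(jq^{j-1})$. For odd $p$, let $\mathcal S$ be the segment of covariances from $\xi_1$ to $\xi$. For even $p$, let $\mathcal S$ be the segment from $\xi_1$ to $\xi_2$ followed by the segment from $\xi_2$ to $\xi$. On $\mathcal S$ we have $\eta'(q)=\tau$ and $\eta''(q)\le\xi''(q)$. We abbreviate $\varphi_\eta(m,q)$ to $\varphi_\eta$.

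Appendix A shows that $q>1/2$, and that
$$\text{every }\eta\in\mathcal S\text{ lies above its tangent at }x\text{ on all of }[-1,1],\text{ for every }x\in[q,1]. \tag{4}$$

Consider a segment of covariances, with parameter $s$, on which $\dot\eta'(q)=0$. Put $\Delta=\dot\eta-\dot\eta(q)$. Gaussian integration by parts gives Guerra's identity [12]
$$\frac d{ds}\log\mathbb EZ^\mu=N\frac d{ds}\varphi_\eta(\mu,q)-\frac N2\mu(1-\mu)\frac{\mathbb E[Z^\mu G^{\otimes2}(\Delta(R_{12}))]}{\mathbb EZ^\mu}.$$
Interpolating from the linear covariance $\eta'(q)x$, we get
$$\mathbb EZ^\mu\le e^{N\varphi_\eta(\mu,q)}\qquad(0<\mu\le1) \tag{5}$$
for every positive multiple $\eta$ of an element of $\mathcal S$.

On both segments of $\mathcal S$ we have $\Delta\ge0$. So $e^{-N\varphi_\eta}\mathbb EZ^m$ decreases as $\eta$ moves towards $\xi$. With (2) and Jensen's inequality this gives
$$\mathbb EZ^m=e^{N\varphi_\eta+o(N)}\quad\text{uniformly on }\mathcal S. \tag{6}$$

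### 3.2 Rare events

Call an event $\mathcal A$ involving $n$ replicas *rare*, with exponent $c$, if $\mathbb E[Z^mG^{\otimes n}(\mathcal A)]\le e^{N(\varphi_\eta-c)}$. By integration by parts, changing $\eta$ by an amount $s$ changes the left side by a factor at most $e^{CsN}$. So rarity is an open condition in $\eta$, and exponents are uniform on compact sets.

Let $\mathcal O_\eta$ be $\{q\}$ for odd $p$ and $\{q,-q\}$ for even $p$. When $\eta=\xi$, add the point $0$.

**Lemma 1.** *For $\eta\in\mathcal S$ and $\delta>0$, the event $\mathrm{dist}(R_{12},\mathcal O_\eta)>\delta$ is rare. For $\eta=\xi_1$, the event $|R_{12}-q|>\delta$ is rare.*

The proof is in Appendix B. The next lemma is deterministic. It uses barycentres of many replicas, in the spirit of [18].

**Lemma 2.** *Let $k=\lceil1/\delta\rceil$ and $\mathsf b=G^{\otimes2}(R_{12}>q+\delta)$. For every configuration $\rho$,*
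$$G^{\otimes2}\big(R_{12}\ge q-\delta,\ |R(\sigma^1,\rho)-R(\sigma^2,\rho)|>3\sqrt\delta\big)\le2(k^2\mathsf b)^{1/k^2}. \tag{7}$$

*Proof.* Let $E$ be the event in (7) without the absolute value. Sample two groups of $k$ replicas. By Jensen's inequality, applied twice, all $k^2$ pairs across the groups lie in $E$ with probability at least $G^{\otimes2}(E)^{k^2}$.

Suppose this happens and no overlap inside a group exceeds $q+\delta$. Then the two barycentres satisfy $|\bar\sigma-\bar\sigma'|^2\le(4\delta+2/k)N\le6\delta N$. This contradicts $(\bar\sigma-\bar\sigma')\cdot\rho>3\sqrt\delta N$. Hence $G^{\otimes2}(E)^{k^2}\le k^2\mathsf b$. ∎

We now fix a small $\delta$. The conditions which it has to satisfy below depend only on $p$ and $\beta$. Let $\mathcal T$ be the event that $R_{12}\ge q/2$ and exactly one of $R_{13},R_{23}$ is at least $q/2$. By Lemmas 1 and 2 and Hölder's inequality, there is $c_0>0$ such that the following events are rare with exponent $c_0$, uniformly on $\mathcal S$:

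* the event $\mathrm{dist}(R_{12},\mathcal O_\xi)>\delta$;
* the event in (7), even if $\rho$ depends on the disorder;
* the event $\mathcal T$.

The energy is concentrated in the same sense. Define $e_\eta$ by $me_\eta=\partial_s\varphi_{(1+s)^2\eta}(m,q)$ at $s=0$. Using $G\le G^m$, and (5) for $(1\pm s)H$ with $s>0$ small, we get
$$\mathbb E\big[Z^mG(\pm(H/N-e_\eta)\ge y)\big]\le e^{N(\varphi_\eta-msy+Cs^2)}.$$
Fix $s$ small compared with $\delta$, integrate over $y\ge\delta$, and decrease $c_0$ if necessary. Then
$$\mathbb E\big[Z^mG\big((|H/N-e_\eta|-\delta)_+\big)\big]\le e^{N(\varphi_\eta-c_0)}. \tag{8}$$

## 4 A block of $\mu$ replicas

We want to give a meaning to the sum over states of the $\mu$-th power of their weight, as in [16]. The definition below has no boundary terms in Gaussian integration by parts.

### 4.1 Definition and rules of calculation

For $L\ge0$, let $\chi(x)=1$ if $x\ge q/2$, and $\chi(x)=e^{-L}$ otherwise. Put
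$$\tilde Z_\sigma=\sum_{\sigma'}\chi(R(\sigma,\sigma'))w(\sigma'),$$
so that $e^{-L}Z\le\tilde Z_\sigma\le Z$. For $0<\mathrm{Re}\,\mu<1$ and a function $g$ of $n$ replicas, define
$$\mathbb M[g]=\mathbb E\sum_{\sigma^1,\dots,\sigma^n}g\ \tilde Z_{\sigma^1}^{\,\mu-n}\prod_{a=1}^nw(\sigma^a)\prod_{a=2}^n\chi(R_{1a}),\qquad\Psi(\mu)=\mathbb M[1].$$
The definition is consistent as $n$ varies, and
$$|\mathbb M[g]|\le e^{nL}\,\mathbb E[Z^{\mathrm{Re}\,\mu}G^{\otimes n}(|g|)],\qquad\Psi(m)\ge\mathbb EZ^m. \tag{9}$$

Sums over replicas run over "$\mu$ replicas". This means that if an expression involves the replicas $1,\dots,n$, then $\sum_bh_b$ stands for $\sum_{b\le n}h_b+(\mu-n)h_{n+1}$. Multiple sums are defined by iteration. For non-random $g$, integration by parts gives
$$\frac d{ds}\mathbb M[g]=\frac N2\mathbb M\Big[g\sum_{a,b}\dot\eta(R_{ab})\Big],\qquad\mathbb M[gH(\sigma^a)]=N\,\mathbb M\Big[g\sum_b\eta(R_{ab})\Big]. \tag{10}$$

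The replicas $2,3,\dots$ are exchangeable. On $\{R_{12}\ge q/2\}$, and for bounded $\mu$, exchanging $\sigma^1$ and $\sigma^2$ changes $\mathbb M$ by at most
$$C_ne^{3L}\,\mathbb E[Z^{\mathrm{Re}\,\mu}G^{\otimes3}(\mathcal T)] \tag{11}$$
in total variation, jointly with the disorder. Indeed, let $y$ be the probability that a third replica drawn from $G$ completes $\mathcal T$. Then $|\tilde Z_{\sigma^1}-\tilde Z_{\sigma^2}|\le yZ$, and the law of each other replica changes by at most $2e^Ly$.

### 4.2 Why the deep states are harmless

Many states of small weight could in principle dominate $\Psi(m)$ and make it depend on $L$. The next lemma excludes this.

**Lemma 3.** *Let $\mu=m$ and $L=\ell N$, with $\ell>0$ small enough. Then $\mathbb M[R_{12}<q/2]\le e^{N(\varphi_\eta-c)}$ uniformly on $\mathcal S$, for some $c=c(\ell)>0$.*

*Proof.* Put $\Psi_L=e^{-N\varphi_\eta}\Psi(m)$ and $\mathcal F_L=e^{-N\varphi_\eta}\mathbb M[R_{12}<q/2]$. Differentiation gives
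$$\partial_L\Psi_L=(1-m)\mathcal F_L,\qquad|\partial_L\log\mathcal F_L|\le1. \tag{12}$$

*Step 1: away from $\xi$.* Let $\mathsf p(\sigma)=G(R(\sigma,\cdot)\ge q/2)$ and $\mathsf b=G^{\otimes2}(-1/3\le R_{12}<q/2)$. Among any three configurations, two have overlap at least $-1/3$. Sampling three configurations from $\{\mathsf p\le y\}$, we see that $a=G(\mathsf p\le y)$ satisfies $a^3\le3a(ay+\mathsf b)$. Thus $a\le3y+\sqrt{3\mathsf b}$.

Since $\tilde Z_\sigma\ge Z\max(\mathsf p(\sigma),e^{-L})$, integration over $y$ gives
$$\mathbb M[R_{12}<q/2]\le Ce^{-mL}\,\mathbb EZ^m+e^L\,\mathbb E[Z^m\sqrt{3\mathsf b}].$$
By Lemma 1, on each compact subset of $\mathcal S\setminus\{\xi\}$ we therefore have
$$\mathcal F_L\le Ce^{-mL}\quad\text{whenever }L/N\text{ is small enough, depending on the subset.} \tag{13}$$

It remains to treat the last segment $\eta=s\xi+(1-s)\xi_\omega$, $0\le s\le1$. Take $\ell<c_0/10$, small enough for (13) to apply at $s=0$.

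*Step 2: a differential inequality.* Write $\Delta_{ab}=\Delta(R_{ab})$, with $\Delta\ge0$ as in section 3.1. By (10),
$$\partial_s\Psi_L=\frac N2(1-m)e^{-N\varphi_\eta}\,\mathbb M\big[-m\Delta_{12}+(2-m)(\Delta_{23}-\Delta_{13})\big].$$
We split according to the value of $R_{12}$, for $L\le\ell N$.

On $\{R_{12}\ge q/2\}$ the term $\Delta_{23}-\Delta_{13}$ is antisymmetric in replicas 1 and 2. By (11) it contributes $O(e^{-cN})$.

The event $\{R_{12}\le-q/2\}$ is rare for odd $p$. For even $p$, the map $\sigma^2\mapsto-\sigma^2$ turns it into the previous event, with a factor $e^{-L}$.

Let $E=\{|R_{12}|<q/2\}$. The second rule in (10) gives
$$(m-2)N\,\mathbb M[1_E(\eta(R_{23})-\eta(R_{13}))]=\mathbb M[1_E(H(\sigma^2)-H(\sigma^1))].$$
By (8) and (9), the right side is at most $2\delta N\,\mathbb M[E]+e^{N(\varphi_\eta-c)}$ in absolute value. Outside rare events, every overlap satisfies
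$$\Delta(R)=\Delta(0)\big(1-\eta(R)/\eta(q)\big)+O(\delta),$$
and $\Delta(0)>0$. So the average over $E$ is at most $(-m\Delta(0)+C\delta)\mathbb M[E]+e^{N(\varphi_\eta-c)}$. The first term is non-positive because $\delta$ is small.

Put $\mathcal N_L=\frac N2m(1-m)e^{-N\varphi_\eta}\mathbb M[1_{\{R_{12}\ge q/2\}}\Delta_{12}]$. This increases with $L$, because $\tilde Z_\sigma$ decreases. We have proved the upper bound in
$$-AN\mathcal F_L-e^{-cN}\le\partial_s\Psi_L+\mathcal N_L\le e^{-cN}. \tag{14}$$
The lower bound follows by estimating everything on $\{R_{12}<q/2\}$ by a constant. Here $A\ge1$ depends only on $p$ and $\beta$.

*Step 3: a moving cutoff.* Let $s_1=\ell(1-m)/(4A)$. Choose $\ell'\le\ell/4$ so that (13) holds for $s\le1-s_1$ and $L\le\ell'N$. Put
$$L(s)=\ell'N+\frac{AN}{1-m}(s-1+s_1)_+\le\frac{\ell N}2 .$$
By (12), (14) and the monotonicity of $\mathcal N_L$,
$$\frac d{ds}\big(\Psi_{\ell N}-\Psi_{L(s)}\big)\le2e^{-cN}+\big(AN-(1-m)\dot L\big)\mathcal F_{L(s)}.$$
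The last term is exponentially small for $s<1-s_1$, and zero afterwards. At $s=0$ the difference $\Psi_{\ell N}-\Psi_{L(0)}$ is exponentially small, by (12) and (13). So it is exponentially small for all $s$. By (12) it is at least a constant times $\mathcal F_{\ell N}$. ∎

We now fix $L=\ell N$. We take $\ell$ small also compared with $c_0^2$, and with the exponent of $\{R_{12}<q/2\}$ at $\xi_1$. Call a quantity *negligible* if it is $O(e^{-cN}\Psi(\mathrm{Re}\,\mu))$.

By (6), (9) and Lemmas 1 and 3, the three quantities
$$\mathbb M[|R_{12}-q|>\delta],\qquad e^{3L}\mathbb E[Z^\mu G^{\otimes3}(\mathcal T)],\qquad e^{3L}\mathbb E[Z^\mu G^{\otimes2}(|R_{12}-q/2|\le1/N)] \tag{15}$$
are negligible on $\mathcal S\times\{m\}$. This persists for $(\eta,\mu)$ in a neighbourhood $\mathcal U$ of that set, where $\mu$ is real and $\eta$ ranges over the covariances spanned by $x,x^2,x^p,x^{p+2}$. Indeed, exponential rates vary continuously with $\eta$ by (10), and with $\mu$ by Hölder's inequality.

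We take $\mathcal U$ so small that $|q_\eta(\mu)-q|\le\delta$ on it. On $\mathcal U$ all the replicas are exchangeable, up to negligible errors.

## 5 The block with a complex number of replicas

### 5.1 The fluctuations inside the block

This step is Talagrand's cavity method [15], applied to $\mathbb M$. Let $(\eta,\mu_0)\in\mathcal U$, and put $q_0=q_\eta(\mu_0)$, $\kappa=\eta''(q_0)$ and $x_{ab}=R_{ab}-q_0$.

**Lemma 4.** *The following hold uniformly on $\mathcal U$, after shrinking it if necessary.*

*(i) At $\mu=\mu_0$ we have $\mathbb M[x_{ab}^{2k}]\le C_kN^{-k}\Psi$ for $a\ne b$ and every $k$.*

*(ii) At $\mu=\mu_0$,*
$$N\,\mathbb M\Big[\sum_{a<b}x_{ab}^2\Big]=\Big(\sum_i\frac{d_ic_i}{1-\kappa c_i}+O(N^{-1/2})\Big)\Psi .$$

*(iii) Let $g$ be a polynomial in the overlaps and $K\ge1$. There is a real polynomial $Q$, depending continuously on $(\eta,\mu_0)$, such that for small complex $y=\mu-\mu_0$,*
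$$\mathbb M[g]=Q(y,1/N)\,\Psi(\mu)+O\big((|y|+N^{-1/2})^K\,\Psi(\mathrm{Re}\,\mu)\big).$$

*Proof.* Let $\varepsilon_{ab}=\sigma^a_N\sigma^b_N$ and $x^-_{ab}=x_{ab}-\varepsilon_{ab}/N$. Symmetry between the sites gives
$$\mathbb M[(x_{ab}+q_0-\varepsilon_{ab})\,g]=0. \tag{16}$$
By (15), we may replace $\chi(R)$ by $\chi(R-\varepsilon/N)$ at a negligible cost.

Interpolate linearly between the covariance $N\eta(R-\varepsilon/N)+\eta'(q_0)\varepsilon$ at $u=0$ and $N\eta(R)$ at $u=1$. Call the resulting functional $\mathbb M_u$, after dividing out the constant factor produced by the terms $a=b$ in (10). Then
$$\partial_u\mathbb M_u[g]=\mathbb M_u[g\mathcal E],\qquad\mathcal E=\sum_{c<d}\Big(\kappa\,\varepsilon_{cd}\,x^-_{cd}+O\big((x^-_{cd})^2+1/N\big)\Big).$$
The summand is a polynomial in $x^-$, $\varepsilon$ and $1/N$. For real $\mu$ and $g\ge0$, Gronwall's inequality shows that all the $\mathbb M_u[g]$ are comparable.

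Under $\mathbb M_0$ the last spin is independent of the others. The averages of $\varepsilon_{12}$ and $\varepsilon_{12}\varepsilon_{34}$ are $b_2$ and $b_4$, taken at $(\mu,\eta'(q_0))$.

Give weight 1 to $x^-$ and $y$, and weight 2 to $1/N$. Let $g$ be a monomial of degree $k-1$ in the $x_{ab}$. Expand (16) in $u$ by Taylor's formula, and average over the last spin. With $g$ now evaluated at $x^-$, the result is
$$\mathbb M_0\Big[\Big(x^-_{ab}-\kappa\sum_{c<d}C_{ab,cd}\,x^-_{cd}\Big)g\Big]=(b_2-q_0)\,\mathbb M_0[g]+\frac1N\sum_{c<d}C_{ab,cd}\,\mathbb M_0[\partial_{cd}g]+\cdots. \tag{17}$$
Here $C$ is the covariance matrix of the $\varepsilon_{ab}$ at $y=0$, and $b_2-q_0=O(y)$. The dots stand for terms of weight greater than $k$, and negligible errors.

Suppose that $g$ involves $n$ replicas. The vector $(\mathbb M_0[x^-_{ab}g])_{ab}$ lies in the finite dimensional space of vectors invariant under permutations of the indices larger than $n$. On this space
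$$(C-c_L)(C-c_A)(C-c_R)=0 .$$
For a large integer number of replicas this is the diagonalisation of [17]. It holds in general because it is a polynomial identity in $\mu_0,b_2,b_4$. Hence $1-\kappa C$ is invertible.

For (i), take $y=0$ and $g=x_{12}^{2k-1}$, and use Taylor's formula with a second order remainder. Put $M_j=\mathbb M_0[|x^-_{12}|^j]$. The terms containing $N^{-j}$ have degree at least $2k-1-j$. So exchangeability and induction on $k$ give
$$M_{2k}\le CM_{2k+1}+C_kN^{-k}M_0 .$$
The constant $C$ does not depend on $k$, since the number of replicas involved is bounded. By (15), $M_{2k+1}\le3\delta M_{2k}$ up to a negligible error. As $\delta$ is small, (i) follows.

For (ii), take $g=x_{cd}$. By (17) and (i), the matrix $N\,\mathbb M[x_{ab}x_{cd}]/\Psi$ equals $(1-\kappa C)^{-1}C+O(N^{-1/2})$. Its trace is given by the same rational expression as for an integer number of replicas.

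For (iii), apply (i) at $(\eta,\mathrm{Re}\,\mu)$. It shows that each term of weight at least $K$, including the Taylor remainders, is within the stated error. Equation (17) replaces a moment by terms which have either the same weight and lower degree, or higher weight. After finitely many substitutions, every moment becomes a polynomial in $(y,1/N)$ times $\mathbb M_0[1]$, up to weight $K$. The same then holds for $\mathbb M_1[g]$ and $\mathbb M_1[1]$. The polynomial for $\mathbb M_1[1]$ has constant term 1, so we can divide by it. ∎

### 5.2 Real replica numbers

For linear $\eta$ near $\xi_1$,
$$|\Psi(\mu)-\mathbb EZ^\mu|\le Ce^{2L}\,\mathbb E[Z^{\mathrm{Re}\,\mu}G^{\otimes2}(R_{12}<q/2)].$$
This is negligible. Also $\mathbb EZ^\mu=e^{N\varphi_\eta(\mu,x)}$ exactly, for any $x$.

Take $\mu$ real and close to $m$, and follow the path of section 3.1 built with $q_\mu$ in place of $q$. This path stays in $\mathcal U$. Along it $q_\eta(\mu)=q_\mu$, the $c_i$ are constant, and $\dot\eta'(q_\mu)=0$. So (10) and Lemma 4 give
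$$\frac d{ds}\log\Psi=N\frac d{ds}\varphi_\eta(\mu,q_\mu)+\frac{\dot\kappa}2\sum_i\frac{d_ic_i}{1-\kappa c_i}+O(N^{-1/2}).$$
Integrating, we find at $\eta=\xi$
$$\Psi(\mu)=B(\mu)\,e^{N\phi(\mu)}\big(1+O(N^{-1/2})\big). \tag{18}$$

### 5.3 Complex replica numbers

**Proposition 1.** *We have $v>0$. For $\eta=\xi$ and every $K$, uniformly in $\mu=m+iu$ with $u\in\mathbb R$,*
$$\Psi(\mu)=1_{\{|u|\le N^{-1/2}\log N\}}\,B(\mu)e^{N\phi(\mu)}\Big(1+O\Big(\frac{\log^2N}N\Big)\Big)+O(N^{-K}e^{Nmf}).$$

*Proof.* Consider a path in $\mathcal U$ on which $\eta'(q)=\tau$. By (10) and Lemma 4(iii), for $|y|\le N^{-1/4}$ and any $K$,
$$\partial_s\Psi(m+y)=NQ_s(y,1/N)\,\Psi(m+y)+O\big(N^{1-K/4}\,\Psi(m+\mathrm{Re}\,y)\big). \tag{19}$$

*Near the real axis.* Integrate (19) along $\mathcal S$. For real $y$ this gives
$$\log\Psi(m+y)=N\phi_0(y)+\phi_1(y)+O(1/N),$$
where $\phi_0$ and $\phi_1$ are analytic and independent of $N$. Compare with (18) at two values of $N$ close to $y^{-4}$ and $y^{-4}/2$. We get
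$$\phi_0(y)=\phi(m+y)+O(y^6),\qquad\phi_1(y)=\log B(m+y)+O(y^2).$$
By analyticity these estimates also hold for complex $y$.

Now let $y=iu$ with $Nu^2\le A\log N$. Since $Q_s$ is real, $\mathrm{Re}\,Q_s(iu,1/N)-Q_s(0,1/N)=O(u^2)$. So the error term in (19) is amplified by at most $N^{CA}$ relative to $\Psi(m)$. As $K$ is arbitrary, the claimed formula holds in this range for every fixed $A$.

*Intermediate $u$.* Consider $\eta=\xi+s\zeta$ for $0\le s\le s_0$, where $s_0$ is small and
$$\zeta(x)=\frac{p\beta^2}{(p+2)q^2}\,x^{p+2}-\xi(x).$$
Then $\zeta'(q)=0$, $\zeta(q)<0$ and $\zeta''(q)>0$. By Lemma 4(i) for real $\mu$, $Q_s(y,0)$ agrees to order $K-1$ with the Taylor series at $\mu=m$ of
$$\tfrac12\big[\mu\,\zeta(1)+\mu(\mu-1)\,\zeta(q_\eta(\mu))\big].$$
The second derivative of this function at $m$ is
$$\zeta(q)-\tfrac12m(1-m)\,\zeta''(q)\,(\partial_\mu q_\eta)^2<0 .$$
Hence $\mathrm{Re}\,Q_s(iu,1/N)-Q_s(0,1/N)\ge cu^2$. Integrating (19) from $s_0$ down to $0$ gives
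$$|\Psi(m+iu)|\le\big(Ce^{-cNu^2}+O(N^{1-K/4})\big)\Psi(m)\qquad(|u|\le N^{-1/4}). \tag{20}$$
Comparing this with the previous range, at $u$ a large multiple of $N^{-1/2}$, shows that $v>0$. For $A\log N\le Nu^2\le\sqrt N$ with $A$ large, both $\Psi$ and the claimed main term are within the additive error.

*Large $u$.* Stay on the same path. For a monomial $g$ in the variables $\sqrt N(R_{ab}-q)$, let $X_s(g)=\mathbb M[g]/\Psi(m)$. These quantities are bounded by Lemma 4(i). Since $\zeta'(q)=0$, (10) gives
$$\partial_sX_s(g)=\lambda X_s(g)+O(1+u^2)\sum_{g'}|X_s(g')|,\qquad\mathrm{Re}\,\lambda=\tfrac12Nu^2|\zeta(q)| .$$
The sum runs over finitely many monomials.

Let $|u|\ge N^{-1/4}$, and integrate towards smaller $s$. A bound $O(N^{-j/2})$ for every $X_s(g)$ on $[0,s_j]$ improves to $O(N^{-(j+1)/2})$ on $[0,s_j/2]$. Induction on $j$ finishes the proof. ∎

### 5.4 The saddle point

From now on $\eta=\xi$. Define a finite measure $\nu$ on $(0,\infty)$ by
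$$\int h\,d\nu=\mathbb E\sum_\sigma\frac{w(\sigma)}{\omega\tilde Z_\sigma}\,h(\omega\tilde Z_\sigma).$$
It will play the role of the density of state weights. The factor $\omega$ accounts for spin reversal. Its Mellin transform is $\omega^{\mu-1}\Psi(\mu)$.

Following [1], introduce
$$F(t)=\int(1-e^{-tz})\,d\nu(z),\qquad F_k(t)=\int h_k(tz)\,d\nu(z),\qquad h_k(z)=z^ke^{-z}.$$
Mellin inversion gives the exact formula
$$F(t)=-\frac1{2\pi i}\int_{m-i\infty}^{m+i\infty}\Gamma(-\mu)\,t^\mu\,\omega^{\mu-1}\Psi(\mu)\,d\mu .$$
The formula for $F_k$ is the same, with an extra factor $\pi_k(\mu)$ in the integrand.

Put $\Lambda=(te^{a_N})^m$. We call the range $e^{-\log^2N}\le\Lambda\le\log^2N$ the *window*. By Proposition 1, the integral is governed by the weight $\exp(Nv(\mu-m)^2/2)$ on a vertical line. For this weight $\mu-m$ has second moment $-1/(Nv)$ and fourth moment $3/(Nv)^2$. Expanding the other factors gives, uniformly in the window,
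$$F=\Lambda\big(1+O^*(N^{-1})\big),\qquad\frac{F_k}F=\pi_k(m)+\pi_k'(m)\,\bar y-\frac{\pi_k''(m)}{2Nv}+O^*(N^{-3/2}), \tag{21}$$
where
$$\bar y=-\frac1{Nv}\Big(\log t+Nf+\frac{\mathcal B'(m)}{\mathcal B(m)}-\frac{\phi'''(m)}{2v}\Big). \tag{22}$$
In the ratio $F_k/F$, the relative error of Proposition 1 multiplies $\pi_k(\mu)-\pi_k(m)=O^*(N^{-1/2})$. This is why it does not affect the terms displayed.

## 6 The $p$-spin model as a Poisson REM

In this section we separate one state from all the others, by giving the others an independent Hamiltonian. Throughout, $\mu=m$ and $t$ lies in the window, so that $t^m\Psi(m)=O(\sqrt N\Lambda)$.

### 6.1 The overlap between a state and the others

Let $\hat H$ be a copy of $H$ with $\mathbb EH(\sigma)\hat H(\rho)=uN\xi(R(\sigma,\rho))$, where $0\le u\le1$. Define $\hat w,\hat Z,\hat G$ accordingly, and include $\hat H$ in the average $\mathbb M$. Let $\Pi_\sigma$ be the measure $t\hat w$ restricted to $\{\rho:|R(\sigma,\rho)|\le\delta\}$.

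**Lemma 5.** *For every replica index $a$ and every $K$, uniformly in $u$ and $t$,*
$$\Pi_{\sigma^1}\big(|R(\sigma^a,\cdot)|>N^{-1/2}\log N\big)\le N^{-K}$$
*outside a set of $\mathbb M$-measure $O(N^{-K}\Psi(m))$.*

*Proof.* Write $R_a=R(\sigma^a,\rho)$ and $\delta_1=\delta+3\sqrt\delta$.

*Overlaps larger than $\delta_1$.* By Hölder's inequality and (5), for small $s>0$,
$$\mathbb E\big[Z^m1\{\hat Z>e^{N(f+c_0/4)}\}\big]\le e^{-sN(f+c_0/4)}\,\mathbb EZ^{m+s}\le e^{N(mf-sc_0/4+Cs^2)}.$$
Since $\ell$ is small compared with $c_0^2$, (9) shows that $\hat Z\le e^{N(f+c_0/4)}$ outside a negligible set. By (7), (9) and (15), also $\hat G(|R_1-R_a|>3\sqrt\delta)\le e^{-c_0N/2}$ outside a negligible set. So $\Pi_{\sigma^1}(|R_a|>\delta_1)$ is exponentially small outside these sets.

*Overlaps smaller than $\delta_1$.* We use a moving quadratic coupling, as in Latała's argument [15]. Let $I=\{x:\xi(x)\le\xi(\delta_1)\}$, $\lambda=1/(8\beta^2)$ and $\xi_-=\max(-\xi,0)$. Put
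$$\psi(x)=\lambda\xi_-(x)+h(u)x^2,\qquad h(0)=\tfrac18,\qquad h'=-h/\lambda-\beta^2\delta_1 .$$
Then $\psi(x)\le x^2/4$. Also $h(u)\ge h(1)>0$, because $\delta$ is small. Define
$$V_a=e^{-Nf}\sum_{\rho:\,R_a\in I}\hat w(\rho)\,e^{N\psi(R_a)},$$
and let $\mathsf A$ be the average over $\rho$ with the weights appearing in $V_1$. For small $\alpha>0$, integration by parts gives
$$\frac d{du}\mathbb M[V_1^\alpha]=\alpha N\,\mathbb M\Big[V_1^\alpha\,\mathsf A\big(h'R_1^2+\xi(R_1)-(1-m)\xi(R_2)\big)\Big].$$

We have $-\xi(R_2)\le\psi(R_2)1_I(R_2)/\lambda$. The $\mathsf A$-average of $\exp(N\psi(R_2)1_I(R_2)-N\psi(R_1))$ is at most $1+V_2/V_1$. So by Jensen's inequality,
$$\mathsf A\big(\psi(R_2)1_I(R_2)\big)\le\mathsf A\big(\psi(R_1)\big)+N^{-1}\log(1+V_2/V_1).$$
By the choice of $h$, we have $h'x^2+\xi(x)+\psi(x)/\lambda\le0$ on $I$. Using $\alpha\log(1+y)\le y^\alpha$, we conclude that
$$\frac d{du}\mathbb M[V_1^\alpha]\le\frac1\lambda\,\mathbb M[V_2^\alpha].$$

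By Gaussian tail bounds, the contribution of $\{V_a>e^{CN}\}$ is negligible for a large $C$. So for $\alpha$ small enough, exchangeability gives $\mathbb M[V_2^\alpha]=\mathbb M[V_1^\alpha]$ up to a negligible error.

At $u=0$, average over the sign changes $\rho_i\mapsto\pm\rho_i$ in $\hat H$. For uniform $\rho$, the mean of $e^{NR_1^2/4}$ is at most $\sqrt2$. Jensen's inequality and (5) then give $\mathbb M[V_1^\alpha]\le C\Psi(m)$.

By Gronwall's inequality, $\mathbb M[V_a^\alpha]\le C\Psi(m)$ for all $u$. Finally,
$$\Pi_{\sigma^1}\big(N^{-1/2}\log N<|R_a|\le\delta_1\big)\le te^{Nf}e^{-h(1)\log^2N}\,V_a ,$$
and Markov's inequality applies. ∎

### 6.2 Removing one state

For a measure $\Pi$ on configurations, with total mass $|\Pi|$, put
$$U_{\mathbf k}(\Pi)=e^{-|\Pi|}\,\Pi^{\otimes n}(\text{pattern }\mathbf k),\qquad A_{\mathbf k}(t)=\mathbb EU_{\mathbf k}(tw).$$
For the empty pattern, $A_\emptyset(t)=\mathbb Ee^{-tZ}$. For $n\ge1$,
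$$\mathbb EP_{\mathbf k}=\frac1{\Gamma(n)}\int_0^\infty A_{\mathbf k}(t)\,\frac{dt}t. \tag{23}$$

For a Poisson process of weights with intensity $\nu$, the corresponding quantity is $A^*_{\mathbf k}=e^{-F}\prod_iF_{k_i}$. It satisfies Mecke's identity $A^*_{k,\mathbf k}=F_kA^*_{\mathbf k}$. For $p=3$ and $p=4$, our approximate version of this identity has a correction of order $1/N$. What matters is that this correction does not depend on $k$.

**Proposition 2.** *In the window, for fixed $k\ge1$ and $\mathbf k$,*
$$A_{k,\mathbf k}=F_k\,c_{\mathbf k}+O^*(N^{-3/2}\Lambda).$$
*Here $c_{\mathbf k}(t)$ is independent of $k$, and $|c_{\mathbf k}-A_{\mathbf k}|\le CN^{-1}\,\mathbb E[(1+tZ)^{n+2}e^{-tZ}]$.*

*Proof.* Define
$$\Phi(u)=\mathbb E\sum_\sigma\frac{w(\sigma)}{\omega\tilde Z_\sigma}\,h_k(\omega t\tilde Z_\sigma)\,U_{\mathbf k}(\Pi_\sigma).$$

*The value at $u=1$.* Let $y_\sigma$ be the $G$-mass of the configurations which are not in the state of $\sigma$ and have $|R(\sigma,\cdot)|>\delta$. Then
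$$\omega t\tilde Z_\sigma+|\Pi_\sigma|=tZ\big(1-y_\sigma+O(e^{-L})\big).$$
Write $A_{k,\mathbf k}$ also as a sum over the first replica $\sigma$. The events selected in the two sums coincide outside the rare events of section 3.2, and their images under spin reversal when $p$ is even.

If $y_\sigma\le1/2$, the two summands differ by at most $Ctw(\sigma)e^{-tZ/4}$ times the sum of $e^{-L}$ and the conditional probabilities of those rare events. We then use $tZe^{-tZ/4}\le C(tZ)^m$. The terms with $y_\sigma>1/2$ are controlled by $h_k(z)\le Cz^m$ and (9). Thus $\Phi(1)=A_{k,\mathbf k}+O(e^{-cN}\Lambda)$.

*The derivatives.* Each derivative in $u$ applies the operator
$$N\sum_{\sigma',\rho}\xi(R(\sigma',\rho))\,\partial_{H(\sigma')}\,\partial_{\hat H(\rho)} .$$
The derivative in $H$ selects a replica $\sigma^a$ of the block, old or new. When the replica is new, $h_k$ is replaced by a combination of $h_k$ and $h_{k+1}$. The derivative in $\hat H$ selects a replica $\rho^c$ drawn from $\Pi_\sigma$, old or new.

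So $\Phi^{(j)}$ is a finite sum of terms like $\Phi$, each containing $j$ factors $N\xi(R(\sigma^a,\rho^c))$. By Lemma 5, we may bound each factor by $CN^{1-p/2}\log^pN$. Since $p\ge3$, (21) gives $\Phi'''=O^*(N^{-3/2}\Lambda)$. Hence
$$\Phi(1)=\Phi(0)+\Phi'(0)+\tfrac12\Phi''(0)+O^*(N^{-3/2}\Lambda).$$

*The terms at $u=0$.* Now $\hat H$ is independent of $H$. Its law is invariant under sign changes and permutations of the sites. The restriction $|R|\le\delta$ can therefore be removed with an error $O(e^{-cN}\Lambda)$. Up to this error, $\Phi(0)=F_kA_{\mathbf k}$.

Let $D=z\partial_z$. By (21),
$$\int(D^jh_k)(tz)\,d\nu=m^jF_k+O^*(\Lambda/N)\qquad(j=1,2). \tag{24}$$

In $\Phi'(0)$, averaging over signs replaces $N\xi(R)$ by a constant. This constant is zero for odd $p$ and $O(1/N)$ for even $p$. The sum over $a$ then turns $h_k$ into $Dh_k$.

In $\Phi''(0)$, averaging over signs replaces $N^2\xi(R(\sigma^a,\rho^c))\,\xi(R(\sigma^b,\rho^d))$ by
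$$\beta^4N^{2-p}\big(\mathsf h(\varrho)+O(1/N)\big),\qquad\varrho=\frac1N\sum_i\sigma^a_i\sigma^b_i\rho^c_i\rho^d_i .$$
Here $\mathsf h(\varrho)$ is the polynomial $\mathbb E[z_1^pz_2^p]$, for standard Gaussian variables with correlation $\varrho$.

Averaging over permutations replaces $\varrho$ by $R_{ab}R(\rho^c,\rho^d)$, with mean error $O(N^{-1/2})$. By Lemma 4(i), we may replace $R_{ab}$ by $q$ for $a\ne b$, with error $O^*(N^{-1/2})$. For each power $j$ in $\mathsf h$, the sum over $a$ and $b$ then turns $h_k$ into $Dh_k+q^j(D^2h_k-Dh_k)$.

By (24), each of $\Phi'(0)$ and $\Phi''(0)$ is therefore $F_k$ times an average over $\hat H$ alone, up to $O^*(N^{-3/2}\Lambda)$. These averages do not depend on $k$. They are bounded by $CN^{-1}\,\mathbb E[(1+tZ)^{n+2}e^{-tZ}]$. ∎

### 6.3 The free energy and the moments

Let $\mathcal L(t)=\mathbb Ee^{-tZ}$. Then $A_1=-t\mathcal L'$ and $F_1=tF'$. Splitting according to whether $tZ\le\log^2N$, we get $c_\emptyset=\mathcal L\,(1+O^*(1/N))+O(N^{-K})$. So Proposition 2 gives, in the window,
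$$-\frac{d\mathcal L}{dF}=\mathcal L\,\big(1+O^*(1/N)\big)+O^*(N^{-3/2}).$$
For all $t$, (5) gives
$$1-\mathcal L\le\mathbb E(tZ)^m\le C\sqrt N\Lambda . \tag{25}$$
This supplies the initial condition at the lower end of the window. Hence, in the window and for every $K$,
$$\mathcal L=e^{-F}\big(1+O^*(1/N)\big)+O^*(N^{-3/2}),\qquad1-\mathcal L\le C\Lambda+O(N^{-K}). \tag{26}$$

*Proof of Theorem 2.* The limit law follows from (21) and (26).

By (25) and (26), for every $K$ and all $y\ge1$,
$$\mathbb P(Ze^{-a_N}>y)\le Cy^{-m}+C_K\min(N^{-K},\sqrt N\,y^{-m}).$$
So $(Ze^{-a_N})^\alpha$ is uniformly integrable for $\alpha<m$. Its mean converges to the moment $\Gamma(1-\alpha/m)/\Gamma(1-\alpha)$ of the stable law.

Finally,
$$\mathbb E\log Z-a_N=\int_0^\infty\big(e^{-s}-\mathcal L(se^{-a_N})\big)\frac{ds}s .$$
In the window, $\mathcal L=e^{-s^m}+O^*(1/N)$. Below the window we use (25). Above it, $\mathcal L=O^*(N^{-3/2})$ by monotonicity, and we use this bound up to $\log s=\sqrt N\log N$. The remaining range contributes $O(N^{-K})$, by Gaussian concentration of $\log Z$ about its median $a_N+O(1)$. Since $\int_0^\infty(e^{-s}-e^{-s^m})\,ds/s=(1-1/m)\Gamma'(1)$, the formula follows. ∎

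### 6.4 The overlaps

*Proof of Theorem 1.* The part of (23) outside the window is $O^*(N^{-3/2})$. Below the window, this follows from $A_{\mathbf k}\le C\,\mathbb E(tZ)^m$. The integral above the upper end $t_1$ is at most $C\mathcal L(t_1/2)$. The same bounds hold for $A^*_{\mathbf k}$.

By Proposition 2, (26) and induction on the number of groups, $A_{\mathbf k}-A^*_{\mathbf k}=O^*(1/N)$ in the window. We now improve this after integration. Let $E_{\mathbf k}$ be the integral of $A_{\mathbf k}-A^*_{\mathbf k}$ over the window, with respect to $dt/t$. Since $c_{\mathbf k}$ does not depend on $k$,
$$A_{k+1,\mathbf k}-A^*_{k+1,\mathbf k}=\frac{F_{k+1}}{F_k}\big(A_{k,\mathbf k}-A^*_{k,\mathbf k}\big)+O^*(N^{-3/2}).$$
By (21), $F_{k+1}/F_k=k-m+O^*(1/N)$. Therefore
$$E_{k+1,\mathbf k}=(k-m)\,E_{k,\mathbf k}+O^*(N^{-3/2}). \tag{27}$$

Sum $A_{\mathbf k}$ over all set partitions of $n$ replicas. Since $\mathcal T$ is rare, the result is $\mathbb E[(tZ)^ne^{-tZ}]$ up to an exponentially small error. Its integral over the window is $\Gamma(n)+O^*(N^{-3/2})$. The same is true for the Poisson process. So the sum of the $E_{\mathbf k}$ over these partitions is $O^*(N^{-3/2})$.

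It follows by induction on $n$ that $E_{\mathbf k}=O^*(N^{-3/2})$ for all $\mathbf k$. Equation (27) handles every partition with a group of size at least two, and the sum rule handles the partition into singletons.

Changing variables from $t$ to $F$, we have proved that
$$\mathbb EP_{\mathbf k}=\frac1{\Gamma(n)}\int_{\text{window}}F^{\,r-1}e^{-F}\ \frac{\prod_i(F_{k_i}/F)}{F_1/F}\ dF+O^*(N^{-3/2}).$$
Insert (21). In (22), use $\log t=-a_N+m^{-1}\log F+O^*(1/N)$. The mean of $\log F$ under the weight $F^{r-1}e^{-F}$ is $\Gamma'(r)/\Gamma(r)$. So the mean of $\bar y$ is $-\Theta_r/(Nv)$, up to $O^*(N^{-2})$, and (3) follows. ∎

## 7 Conclusion

In zero field and inside its one step phase, the Ising $p$-spin glass has the overlaps of a Poisson REM, up to $O^*(N^{-3/2})$. The Mellin transform of the density of that REM is the weight of a block with a complex number of replicas. The negative variance of the block size is the variance of a Gaussian integral along a vertical line. This confirms, for every $p\ge3$, the mechanism found in [1].

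We have not treated the end points $\beta_c$ and $\beta_G$, where the factor $\mathcal B$ becomes singular, nor the Gardner phase. We have also left out an external field. In a field different states have non-zero overlap, and one may expect the sizes of different blocks to be correlated already at order $1/N$.

# Appendices

## A A lower bound on $q$

Under $\mathbb E'$, the process $\mathbb E'[\tanh Y_\tau\mid Y_y]$ is a martingale started from $0$. Its derivative with respect to $Y_y$ is the conditional mean of $\cosh^{-2}Y_\tau$ plus $m$ times the conditional variance of $\tanh Y_\tau$. This lies in $[0,1]$, so $\gamma(y)\le\min(y,q)$ for $y\le\tau$. The equation $J_\xi(0)=0$ gives
$$\frac{p-1}p\,\tau q=\int_0^\tau\gamma(y)\,dy\le\tau q-\frac{q^2}2 .$$
Hence $\tau\ge pq/2$.

Put $T=\tanh Y_\tau$ and $S=1-T^2$. Integration by parts gives
$$\mathbb E'[S^2-(2-m)T^2S]=\mathbb E'[Y_\tau TS]/\tau\ge\mathbb E'[T^2S]/\tau .$$
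Since $\mathbb E'S=1-q$, it follows that $\mathbb E'S^2\ge(1-q)(\tau+1)/(2\tau+1)$. The last condition in (1) then implies
$$(p-1)\,\frac{\tau(\tau+1)}{2\tau+1}\,\frac{1-q}q<1. \tag{28}$$

With $\tau\ge pq/2$ this gives $1-q<4/(p(p-1))$. So $q>1/2$ for $p\ge4$. For $p=3$, the left side of (28) is at least $3(1-q)(1+3q/2)/(1+3q)$. This is at least $21/20$ when $q\le1/2$, so again $q>1/2$.

For even $p$, (4) is convexity. For odd $p$, the function $x^p$ is concave on $[-1,0]$ and convex on $[0,1]$, so it suffices to check (4) at the point $-1$. The condition is $pq^{p-1}+(p-1)q^p\ge1$. For $p=3$ it follows from $q>1/2$. For $p\ge5$ it follows from $pq^{p-1}\ge p-4$.

## B Proof of Lemma 1

For $\eta=\xi_1$, the products $\sigma_i^1\sigma_i^2$ are independent with mean $q$ under the weight $Z^m$. The claim is then Hoeffding's inequality.

Fix a non-linear $\eta\in\mathcal S$, and put $W(x)=\sum_{R_{12}=x}w(\sigma^1)w(\sigma^2)$. Since $Z^mG^{\otimes2}(R_{12}=x)\le W(x)^{m/2}$, it suffices to prove
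$$\mathbb EW(x)^{m/2}\le e^{N(\varphi_\eta-c)}\quad\text{uniformly for }\mathrm{dist}(x,\mathcal O_\eta)>\delta. \tag{29}$$

First we check that, if $\eta\ne\xi$, then $J_\eta<0$ on $[0,1]\setminus\{q\}$. Choose $x'\in[0,1]$ with $\xi'(x')=\eta'(x)$. Then $x'\ne q$, and so $\eta(x')-\eta(q)<\xi(x')-\xi(q)$. By convexity, $\theta_\eta(x)\ge x'\eta'(x)-\eta(x')$. Therefore $J_\eta(x)<J_\xi(x')\le0$.

### B.1 The two replica bound

We use the Guerra–Talagrand interpolation [7, 13]. We raise one of its exponents above the value permitted for a single replica, as in [14].

Let $x\ge0$, $q_1=\min(x,q)$, $q_2=\max(x,q)$ and $\theta=\theta_\eta$. In $W$, replace $H$ by $\sqrt sH$ plus $\sqrt{1-s}$ times independent Gaussian fields at each site. There is an *outer* field of variance $\eta'(q_1)$, common to both replicas. There is an *inner* field of variance $\eta'(q_2)-\eta'(q_1)$, independent for the two replicas if $x<q$ and common if $x>q$. Let $\mathbb E_1$ average over the inner fields.

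For $a/2\le b\le1$, put $\mathcal W=\mathbb E_1W^b$. Then
$$\frac d{ds}\mathbb E\,\mathcal W^{a/2b}=\frac{aN}4\,\mathbb E\Big[\mathcal W^{a/2b}\big(X_0-(1-b)X_1-(b-a/2)X_2\big)\Big]. \tag{30}$$
Each $X$ is an average of $\sum_{i,j=1}^2\big(\eta(R^{ij})-R^{ij}\eta'(Q^{ij})\big)$, where $R^{ij}$ are the overlaps between two pairs. The pairs are sampled with the weights in $W$, and the inner fields are weighted by $W^b$.

* In $X_0$ the two pairs coincide.
* In $X_1$ they are independent given all the fields.
* In $X_2$ they also have independent inner fields.

In $X_0$ and $X_1$ we have $Q^{11}=Q^{22}=q_2$ and $Q^{12}=Q^{21}=x$. In $X_2$ all the $Q^{ij}$ equal $q_1$.

Suppose that the tangent inequalities $\eta(R)-R\eta'(Q)\ge-\theta(Q)$ hold. By (4), this is so when $p$ is even or $x>q$. Use them in $X_1$ and $X_2$, and drop the constraint $R_{12}=x$ at $s=0$.

For $x<q$, take $b=m$ and $m\le a\le2m$. We get $\mathbb EW^{a/2}\le e^{Na\mathcal P_x(a)}$, where
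$$\mathcal P_x(a)=\frac1a\log\mathbb E\Big(\mathbb E\big[(2\cosh Y_\tau)^m\mid Y_{\eta'(x)}\big]\Big)^{a/m}+\frac12\big[\eta(1)-\tau+(1-m)\theta(q)+(m-a)\theta(x)\big].$$
Here $\mathcal P_x(m)=\varphi_\eta/m$. By Girsanov's formula,
$$\mathcal P_x'(m)=\frac12\int_0^{\eta'(x)}\gamma(y)\,dy-\frac12\theta(x).$$
The same expression with $x=q$ is the derivative of $\varphi_\eta(\mu,q)/\mu$ at $m$. Take $a=m+e$ with $e>0$ small. By Cauchy–Schwarz, $W\le Z^2$ and (5),
$$\mathbb EW^{m/2}\le\big(\mathbb EW^{a/2}\ \mathbb EZ^{m-e}\big)^{1/2}\le\exp N\big(\varphi_\eta+\tfrac14me\,J_\eta(x)+O(e^2)\big). \tag{31}$$

For $x>q$, take $a=m$ and $b=(1+e)/2$. Then $(Nm)^{-1}\log\mathbb EW^{m/2}$ is at most
$$\frac1m\log\mathbb E\Big(\mathbb E\big[(2\cosh Y_{\eta'(x)})^{1+e}\mid Y_\tau\big]\Big)^{m/(1+e)}+\frac12\big[\eta(1)-\eta'(x)-e\,\theta(x)+(1+e-m)\theta(q)\big].$$
By Girsanov's formula again, this equals $\varphi_\eta/m+\frac12eJ_\eta(x)+O(e^2)$. In both cases (29) follows.

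For even $p$ and $x<0$, reverse the second replica and interpolate only the even part of $\eta$. The linear part of $\eta$ then acts as an outer field with opposite signs on the two replicas. At $s=0$, Cauchy–Schwarz gives the same bound as for $|x|$.

This leaves the case of odd $p$ and $x<q$.

### B.2 Negative overlaps for odd $p$

Let $H_0$ have an odd covariance $\eta_0$. Form two systems by adding to $H_0$ two independent copies of a Gaussian field term, possibly zero. Suppose that each system has its covariance in $\mathcal S$, and let $\mathbb E_1$ average over the two fields. For $d>0$, put
$$S=\mathbb E_1(Z^1)^m,\qquad\mathsf p=S^{-2}\,\mathbb E_1\big[(Z^1Z^2)^m\,(G^1\otimes G^2)(R\le-d)\big].$$
We claim that
$$\mathbb E[S\sqrt{\mathsf p}]\le CN\,e^{-c\,\eta_0(d)^2N}\,\mathbb ES. \tag{32}$$
This is an exponential form of Talagrand's positivity principle [15].

*Derivation of (32):* Give the second system its own copy of $H_0$, with correlation $u$ to the first. Let $\psi=\max(-\eta_0,0)$ and $\lambda>0$, and define
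$$V=\sum_{\sigma,\rho}w^1(\sigma)w^2(\rho)e^{\lambda N\psi(R(\sigma,\rho))},\qquad\mathcal V=\mathbb E_1V^m,\qquad k(u)=\mathbb E\sqrt{\mathcal V}.$$
Given the two copies of $H_0$, sample the fields with weight $V^m$, and then sample $(\sigma,\rho)$ with the weights in $V$. Let $\rho'$ come from a second pair sampled with the same fields. Let $\rho''$ come from an independent repetition of the whole experiment. Write $\mathsf A$ for the resulting average, and $R,R',R''$ for the overlaps of $\sigma$ with $\rho,\rho',\rho''$. Then
$$k'(u)=\frac{mN}2\,\mathbb E\Big[\sqrt{\mathcal V}\ \mathsf A\big(\eta_0(R)-(1-m)\eta_0(R')-\tfrac m2\eta_0(R'')\big)\Big].$$

For fixed fields, the law of $(\sigma,\rho)$ maximises the mean of $\lambda N\psi$ minus the relative entropy with respect to $G^1\otimes G^2$. Passing to the product of its marginals does not increase this entropy. Hence $\mathsf A\psi(R')\le\mathsf A\psi(R)$.

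Similarly, the joint law of the fields and configurations maximises the mean of $\lambda N\psi$ minus two terms. The first is its relative entropy, and the second is $1/m-1$ times the relative entropy of the fields. Both are taken with respect to the law at $\lambda=0$, under which the two systems are independent. The same argument gives $\mathsf A\psi(R'')\le\mathsf A\psi(R)$.

The average in $k'(u)$ is therefore at most $\mathsf A(\eta_0(R)+\psi(R))\le C\,\mathsf A(R>0)$. Since $\psi$ vanishes for $R>0$, the probability of $R>0$ given the fields is at most $\min(1,Z^1Z^2/V)\le(Z^1Z^2/V)^m$. Writing $S^i=\mathbb E_1(Z^i)^m$, we get
$$\mathsf A(R>0)\le\min(1,S^1S^2/\mathcal V)\le(S^1S^2/\mathcal V)^{1/2}.$$
Thus $k'(u)\le CN\,\mathbb ES$.

At $u=0$, average over sign changes in the second system. Jensen's inequality and $\psi(x)\le C|x|$ give $k(0)\le2e^{C\lambda^2N}\,\mathbb ES$. On the other hand,
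$$k(1)\ge e^{m\lambda N\eta_0(d)/2}\,\mathbb E[S\sqrt{\mathsf p}].$$
Taking $\lambda$ to be a small multiple of $\eta_0(d)$ proves (32).

### B.3 The two replica bound for odd $p$

With no added fields, (32) shows that $\{R_{12}\le-d\}$ is rare. So let $-d<x<q-\delta$, with $d$ small.

Run the interpolation of B.1 with $\bar x=\max(x,d)$ in place of $x$ in the fields and in $Q$. Take $b=m$ and $a=m+e$. If $x<d$, this changes $X_0$ by $O(d^3)$. The tangent inequality at $\bar x$ holds for $R\ge-d$, and the one at $q$ holds everywhere by (4). So the only other new error in (30) comes from the events $R^{ij}<-d$ in the terms with $Q^{ij}=\bar x$.

Each of these overlaps is between two configurations with independent inner fields. Apply B.2, with $H_0$ equal to $\sqrt sH$ plus the outer field term. Then $\eta_0(d)\ge\eta(d)$.

The law of a pair is at most $Z^1Z^2/W$ times $G^1\otimes G^2$. We also use $\min(1,y)\le y^\alpha$ for $0<\alpha\le1$. The probability of such an event is then at most $S^2\mathsf p^{m/2}/\mathcal W$ in $X_1$, and at most $S^4\mathsf p^m/\mathcal W^2$ in $X_2$. Since $a/2m\in[1/2,1]$, the additive error in (30) is at most
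$$CN\,\mathbb E\big[S^{a/m}\mathsf p^{m/4}\big]\le\exp N\big(\varphi_{\eta_s}-c\,\eta(d)^2+Ce+o(1)\big),$$
where $\eta_s=s\eta+(1-s)\xi_1$. Here we used (5), (32) and Hölder's inequality.

The coefficient of $\mathbb E\mathcal W^{a/2b}$ in the bound on (30) is $N(\partial_s\varphi_{\eta_s}+O(e))$, apart from the term $O(Nd^3)$. Integrating (30) and arguing as in (31), we obtain
$$\frac1N\log\mathbb EW^{m/2}\le\varphi_\eta+\max\Big(\tfrac14me\,J_\eta(\bar x)+Ce^2,\ -c\,\eta(d)^2+Ce\Big)+Cd^3\,1_{\{x<d\}}+o(1).$$

If $\eta=\xi$, take $d=\delta$. Only $x\ge d$ needs to be considered, and a small $e$ gives (29).

If $\eta\ne\xi$, then $\eta(d)\ge\eta'(0)d$ with $\eta'(0)>0$, and $J_\eta\le-c$ on $[0,q-\delta]$. Taking $e=d^{5/2}$ with $d$ small gives (29). ∎

## References

[1] B. Derrida and P. Mottishaw, Finite size corrections in the random energy model and the replica approach, arXiv:1410.1432.

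[2] B. Derrida and P. Mottishaw, Finite size corrections to the Parisi overlap function in the GREM, arXiv:1710.04611; Generalizations of Parisi's replica symmetry breaking and overlaps in random energy models, arXiv:2408.15125.

[3] Th. M. Nieuwenhuizen, A puzzle on fluctuations of weights in spin glasses, arXiv:cond-mat/9504049. M. E. Ferrero, G. Parisi and P. Ranieri, J. Phys. A 29 (1996) L569.

[4] M. Campellone, G. Parisi and M. A. Virasoro, Replica method and finite volume corrections, arXiv:0911.1313.

[5] E. Gardner, Spin glasses with $p$-spin interactions, Nucl. Phys. B 257 (1985) 747.

[6] Y. Zhou, On the Gardner transition in the Ising pure $p$-spin glass, arXiv:2408.14630; part II, arXiv:2608.06523.

[7] M. Talagrand, The Parisi formula, Ann. of Math. 163 (2006) 221. D. Panchenko, The Parisi formula for mixed $p$-spin models, Ann. Probab. 42 (2014) 946.

[8] M. Talagrand, Rigorous low-temperature results for the mean field $p$-spins interaction model, Probab. Theory Related Fields 117 (2000) 303.

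[9] S. Ghirlanda and F. Guerra, J. Phys. A 31 (1998) 9149.

[10] E. Subag and O. Zeitouni, Probab. Theory Related Fields 168 (2017) 773. E. Subag, Invent. Math. 210 (2017) 135.

[11] P. M. Aronow and P. Lopatto, Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model, arXiv:2609.09103.

[12] F. Guerra, Comm. Math. Phys. 233 (2003) 1. For fractional moments, M. Talagrand, J. Stat. Phys. 126 (2007) 837.

[13] W.-K. Chen, Variational representations for the Parisi functional and the two-dimensional Guerra–Talagrand bound, arXiv:1501.06635.

[14] W.-K. Chen, D. Gamarnik, D. Panchenko and M. Rahman, Suboptimality of local algorithms for a class of max-cut problems, Ann. Probab. 47 (2019) 1587.

[15] M. Talagrand, *Mean Field Models for Spin Glasses*, Vols. I and II, Springer, 2011.

[16] R. Monasson, Phys. Rev. Lett. 75 (1995) 2847. S. Franz and G. Parisi, J. Physique I 5 (1995) 1401.

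[17] J. R. L. de Almeida and D. J. Thouless, J. Phys. A 11 (1978) 983.

[18] E. Subag, Free energy landscapes in spherical spin glasses, arXiv:1804.10576.
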